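\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Greedy Selection and the True Maximum: One Extra Slot Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ i.i.d.\ processes with independent increments are eliminated on a fixed schedule, keeping the current leaders is known to maximize the expected value of the last survivor. We ask whether it also maximizes the probability that this survivor is the best of all $N$. It does not, even for four random walks of three steps. However, greedy selection with one extra slot at each intermediate cut finds the true maximum at least as often as any algorithm without that slot. This holds for every $N$, every number of stages and all increment laws that rule out ties. With no extra slot and $m$ finalists, greedy selection attains a $1-1/m$ fraction of the optimum, and the order $1/m$ of the loss is sharp. It is exactly optimal when the increments have continuous log-concave distribution functions.
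\end{abstract}

\section{Related Work}

Yang \cite{yang} poses the problem of identifying, by staged elimination, the largest at time $T$ of $N$ processes with independent increments. The theorem proved there is that greedy selection maximizes the \emph{expected value} of the output. Its proof aligns increments by rank so that the survivors move up. This does not control whether a rejected process overtakes them, so the identification problem remains. That problem matters for speculative rejection \cite{sun}, which is motivated by stopping generations early without losing the response that Best-of-$N$ would return.

In ranking and selection, our objective is called the probability of correct selection. Optimality of keeping the leaders at a single cut is classical \cite{eaton}. The closest multi-stage result we know is that of Gupta and Miescke \cite{gm}, who establish optimality of the natural elimination rules among permutation invariant procedures for samples from a strongly unimodal (log-concave) exponential family. Theorem~\ref{thm:exact} is a counterpart for random walks, with log-concavity required only of the distribution function. Analyses of elimination in bandits \cite{kks,snt} bound the error in terms of gaps between unknown means. We know of no earlier distribution-free comparison of greedy and optimal elimination for the probability of correct selection.

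Our main theorem has the form of the Bulow--Klemperer theorem \cite{bk}, in which a simple auction with one more bidder beats the optimal auction. The proofs use Doob's $h$-transform and, for Theorem~\ref{thm:exact}, the rank alignment of \cite{yang}.

\section{Problem Setting}

Let $X_1,\dots,X_N$ be i.i.d.\ processes on $\{0,\dots,T\}$ that start at $0$ and have independent, not necessarily stationary, increments. Fix times $0=t_0<t_1<\dots<t_k=T$. Write $\xi_j$ for a generic increment over $(t_{j-1},t_j]$, and put $Z_j=\xi_{j+1}+\dots+\xi_k$, with $Z_k=0$. We assume that $\xi_1$ has no atoms, so that almost surely there are no ties at $t_1,\dots,t_k$. No moments are assumed.

A \emph{schedule} is a vector $n=(n_1,\dots,n_k)$ with $N>n_1>\dots>n_k=r\ge1$. The setting of \cite{yang} is $r=1$. We take $k\ge2$, since $k=1$ is trivial.

\begin{definition}[Selection Algorithm]
Let $\mathcal F_j$ be generated by all the paths up to time $t_j$ and an independent random seed. An \emph{algorithm with schedule $n$} is a sequence $[N]=\Sigma_0\supseteq\Sigma_1\supseteq\dots\supseteq\Sigma_k$ in which $\Sigma_j$ is $\mathcal F_j$-measurable and $|\Sigma_j|\le n_j$. It is \emph{correct} if $\Sigma_k$ is the set of indices of the $r$ largest among $X_1(T),\dots,X_N(T)$. Let $\Opt(n)$ be the supremum over such algorithms of the probability of being correct.
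\end{definition}

These algorithms may keep watching rejected processes, so the class is larger than that of \cite{yang}. Our counterexamples do not use this freedom, and the theorems of Section~\ref{sec:main} therefore hold for either class.

Members of $\Sigma_{k-1}$ are called \emph{finalists}. We write
\[
m=n_{k-1},\qquad n^{\pm}=(n_1\pm1,\dots,n_{k-1}\pm1,\,r).
\]

\section{Greedy Selection and Split Payoffs}

In this section there are $M$ processes, and we allow $M\ge n_1\ge\dots\ge n_k=r$. This covers the schedules $n^\pm$ as well.

\begin{definition}[Greedy and Generous Selection]
The \emph{greedy algorithm} takes $\Sigma_j^*$ to be the $n_j$ members of $\Sigma^*_{j-1}$ that are highest at time $t_j$. When $M=N$, its probability of being correct is denoted $\Gr(n)$.

A nested adapted sequence $(\Sigma_j)$ with $\Sigma_0=[M]$ is \emph{generous for $n$} if each $\Sigma_j$ contains the $n_j$ members of $\Sigma_{j-1}$ that are highest at time $t_j$, and $|\Sigma_k|=r$. For $j<k$ it may keep any number of further processes.
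\end{definition}

\begin{definition}[Split Payoff]
Let $u,v:\mathbb R\to[0,\infty)$ be bounded, with $u$ nondecreasing and $v$ nonincreasing. The \emph{split payoff} of $\Sigma\subseteq[M]$ is
\[
\Pi(\Sigma)=\one\{|\Sigma|=r\}\prod_{i\in\Sigma}u(X_i(T))\prod_{i\in[M]\setminus\Sigma}v(X_i(T)).
\]
\end{definition}

This payoff rewards high values inside the output and low values outside it, including those of processes rejected long before $T$.

\begin{proposition}[Greedy Dominance for Split Payoffs]\label{prop:split}
If $(\Sigma_j)$ is an algorithm with schedule $n$ and $(\Sigma_j')$ is generous for $n$, then
\[
\E\,\Pi(\Sigma_k)\le\E\,\Pi(\Sigma_k^*)\le\E\,\Pi(\Sigma_k').
\]
\end{proposition}

For $r=1$ and $v\equiv1$, the first inequality is the stochastic dominance that follows from the coupling in \cite{yang}. For general $v$, raising a process increases its factor if it is selected and decreases its factor otherwise. The proof resolves this conflict by a change of measure.

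\begin{proposition}[Cost of Removing a Slot]\label{prop:slot}
Suppose $m>r$. The expected split payoff of the greedy algorithm with schedule $n^-$ is at least $1-r/m$ times its expected split payoff with schedule $n$.
\end{proposition}

Both propositions are proved in the appendix.

\section{Main Results}\label{sec:main}

\begin{theorem}[One Extra Slot]\label{thm:main}
For every $N$, every schedule and all increment laws with $\xi_1$ atomless,
\[
\Gr(n^+)\ge\Opt(n)\qquad\text{and}\qquad \Gr(n)\ge\Big(1-\frac rm\Big)\Opt(n).
\]
In particular, for $r=1$ greedy selection finds the true maximum at least half as often as any algorithm with the same schedule.
\end{theorem}

\begin{proof}
We condition on the runner-up, the process that finishes in place $r+1$. For $y\in\mathbb R$, let $\Pi_y$ be the split payoff on $N-1$ processes with $u=\one_{(y,\infty)}$ and $v=\one_{(-\infty,y]}$. Let $\Psi_n(y)$ be its expectation under the greedy algorithm with schedule $n$, and set
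\[
\Gamma(n)=N\,\E\,\Psi_n(X_1(T)).
\]
We claim that
\begin{equation}\label{eq:sandwich}
\Opt(n)\le\Gamma(n)\le\Gr(n^+).
\end{equation}
Fix $\ell\in[N]$, condition on the whole path of $X_\ell$, and put $y=X_\ell(T)$. The other $N-1$ processes keep their joint law.

For any algorithm $(\Sigma_j)$ with schedule $n$, the sets $\Sigma_j\setminus\{\ell\}$ now form an algorithm with schedule $n$ on those $N-1$ processes. Almost surely, $\Pi_y(\Sigma_k\setminus\{\ell\})=1$ if and only if the original algorithm is correct and $\ell$ is the runner-up. By Proposition~\ref{prop:split}, this event has conditional probability at most $\Psi_n(y)$. Integrating over $X_\ell$ and summing over $\ell$ gives the first inequality in \eqref{eq:sandwich}.

Next let $(\Sigma_j)$ be greedy with schedule $n^+$. Put $\Sigma_j'=\Sigma_j\setminus\{\ell\}$ for $j<k$, and let $\Sigma_k'$ consist of the $r$ highest members of $\Sigma_{k-1}'$ at time $T$. The top $n_j+1$ members of $\Sigma_{j-1}$ include the top $n_j$ members of $\Sigma_{j-1}\setminus\{\ell\}$, so $(\Sigma_j')$ is generous for $n$. Hence $\Pi_y(\Sigma_k')=1$ with conditional probability at least $\Psi_n(y)$. On this event $\ell$ is the runner-up and the true top $r$ are all finalists, so the greedy algorithm is correct. Integrating and summing these disjoint events proves the second inequality.

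The same argument applies to $n^-$ and gives $\Gamma(n^-)\le\Gr(n)$. Applying Proposition~\ref{prop:slot} for each $y$, we conclude that
\[
\Gr(n)\ge\Gamma(n^-)\ge\Big(1-\frac rm\Big)\Gamma(n)\ge\Big(1-\frac rm\Big)\Opt(n).\qedhere
\]
\end{proof}

The extra slot cannot be dropped, and the loss without it has the stated order.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $r=1$ and $t_j=j$.
\begin{enumerate}
\item[(a)] For every $N$ and every schedule with $k\ge3$, there are increments with smooth positive densities for which $\Gr(n)<\Opt(n)$. When $k=3$, for example when $N=4$ and $n=(3,2,1)$, the three increments can have the same law.
\item[(b)] For every $m\ge2$, with $N=12m$ and $n=(4m,m,1)$, there are increments for which $\Opt(n)-\Gr(n)\ge10^{-6}/m$.
\end{enumerate}
Consequently the supremum of $1-\Gr(n)/\Opt(n)$ over all instances with $m$ finalists lies between $10^{-6}/m$ and $1/m$.
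\end{theorem}

\begin{theorem}[Exact Optimality]\label{thm:exact}
We have $\Gr(n)=\Opt(n)$ if $k=2$, and also if each of $\xi_2,\dots,\xi_k$ has a continuous log-concave distribution function.
\end{theorem}

The last hypothesis holds for all log-concave densities. It also holds for all nonincreasing densities on a half-line $[c,\infty)$, including Pareto laws of any index. Theorems~\ref{thm:sharp} and~\ref{thm:exact} are proved in the appendix.

\section{Discussion}

Take $r=1$. Let $S$ be the final value of the selected process and $R$ the largest final value of the other $N-1$. Proposition~\ref{prop:split} says that greedy selection maximizes $\PP(S>y,\,R\le z)$ for all $y$ and $z$ at once. Integrating along $y=z$ shows that it maximizes the expected winning margin $\E(S-R)^+$. Yet it need not maximize $\PP(S>R)$. By Theorems~\ref{thm:sharp}(a) and~\ref{thm:exact}, it does so for all increment laws precisely when there is at most one cut before time $T$.

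One might expect the loss to compound over many cuts. The proof of Theorem~\ref{thm:main} shows why it does not. Once the runner-up is set aside, the problem has a split payoff and greedy selection is optimal. The runner-up itself occupies at most one slot, however many stages there are. For speculative rejection in this model, no pruning rule can therefore improve agreement with Best-of-$N$ by more than keeping one further response does.

We have not determined the best constant in the loss $\Theta(1/m)$, and the constant in Theorem~\ref{thm:sharp}(b) is not optimized. Nor do we claim that the hypothesis of Theorem~\ref{thm:exact} is necessary.

\appendix
\section{Omitted Proofs and Comments}

\subsection{Proof for Proposition~\ref{prop:split}}

We may assume $\inf v>0$. The general case follows by replacing $v$ with $v+\eta$ and letting $\eta\downarrow0$, with the three selection rules held fixed.

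Let $h_j(x)=\E\,v(x+Z_j)$, a positive nonincreasing function. Define a probability measure $\QQ$ by
\[
\frac{d\QQ}{d\PP}=h_0(0)^{-M}\prod_{i=1}^M v(X_i(T)).
\]
Under $\QQ$ and given $\mathcal F_{j-1}$, the values $X_i(t_j)$ are independent with laws $Q_j(X_i(t_{j-1}),\cdot)$, where
\[
Q_j(x,dz)=\frac{h_j(z)}{h_{j-1}(x)}\,\PP(x+\xi_j\in dz).
\]
For a finite multiset $\bx$ of real numbers, define recursively
\[
V_k(\bx)=\one\{|\bx|=r\}\prod_{x\in\bx}\frac{u(x)}{v(x)},\qquad
W_j(\bx)=\max_{\bx'\subseteq\bx,\ |\bx'|\le n_j}V_j(\bx'),\qquad
V_{j-1}(\bx)=\E\,W_j(\widetilde\bx),
\]
where $\widetilde\bx$ is obtained by moving the points of $\bx$ independently with kernel $Q_j$. Write $X_\Sigma(t)$ for the multiset of values at time $t$ of the processes in $\Sigma$. Then
\begin{equation}\label{eq:tilt}
\E\,\Pi(\Sigma_k)=h_0(0)^M\,\E_\QQ V_k(X_{\Sigma_k}(T)).
\end{equation}

The recursion is a dynamic program with finitely many actions. For $j<k$, $V_j(\bx)$ is the largest $\QQ$-expected reward $V_k$ obtainable from processes at positions $\bx$ just after cut $j$. It is attained by a deterministic rule that uses only their positions at later observation times. For $j<k$, adding a point to $\bx$ cannot decrease $V_j$, since that point can be discarded at the next cut.

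\begin{lemma}\label{lem:mono}
Each $V_j$ is nondecreasing in every coordinate.
\end{lemma}

\begin{proof}
This is clear for $j=k$. Let $j<k$. Tag one process, let $\bz$ be the positions of the others, and put $\beta^*=V_j(\bz)$. Fix $b<a$, and let $\pi$ be an optimal rule from $(b,\bz)$.

Regard $\pi$ as a function of the future increments $w=(w_{j+1},\dots,w_k)$ of the tagged process and the future paths of the others. Put $s(w)=\sum_l w_l$. Freeze $w$ and average over the other paths under $\QQ$. The expected reward has the form
\[
\frac uv\big(b+s(w)\big)\,\alpha(w)+\beta(w),
\]
where the first term comes from outputs containing the tagged process, the second comes from the remaining outputs, and $\alpha(w)\ge0$. With $w$ frozen, deleting the tagged process from the sets chosen by $\pi$ gives a feasible rule for $\bz$ with value $\beta(w)$. Hence
\[
\beta(w)\le\beta^*\quad\text{for every }w.
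\]

Now start the tagged process at an arbitrary $x$, and make the same decisions as functions of $w$ and the other paths. This is a feasible rule. Under $\QQ$, the vector $w$ has density $v(x+s(w))/h_j(x)$ with respect to its original law. With $\E$ denoting expectation under that original law, the rule has value
\[
J(x)=\frac{\E\big[u(x+s)\alpha+v(x+s)\beta\big]}{h_j(x)}=\beta^*+\frac{\Delta(x)}{h_j(x)},
\]
where
\[
\Delta(x)=\E\big[u(x+s)\,\alpha-v(x+s)\,(\beta^*-\beta)\big].
\]
The function $\Delta$ is nondecreasing because $\alpha\ge0$ and $\beta^*-\beta\ge0$. Also $\Delta(b)\ge0$, because $J(b)=V_j(b,\bz)\ge\beta^*$. Since $0<h_j(a)\le h_j(b)$, we obtain
\[
V_j(a,\bz)\ge J(a)\ge J(b)=V_j(b,\bz).\qedhere
\]
\end{proof}

It follows that when $|\bx|\ge n_j$, the maximum defining $W_j(\bx)$ is attained by the $n_j$ highest points. For a nested adapted sequence put $D_j=W_j(X_{\Sigma_{j-1}}(t_j))$ for $1\le j\le k$, and $D_{k+1}=V_k(X_{\Sigma_k}(T))$. Then
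\[
\E_\QQ[D_{j+1}\mid\mathcal F_j]=V_j(X_{\Sigma_j}(t_j)),\qquad 1\le j\le k.
\]
The right side is at most $D_j$ for an algorithm with schedule $n$, and equals $D_j$ for the greedy algorithm. For a generous sequence it is at least $D_j$ when $j<k$, by monotonicity under adding points, and equals $D_j$ when $j=k$. As $D_1$ is the same in all three cases, \eqref{eq:tilt} completes the proof. \qed

\subsection{Proof for Proposition~\ref{prop:slot}}

Let $(\Sigma_j^*)$ be greedy with schedule $n$, and draw an independent uniformly random ordering of $[M]$. For $1\le j<k$, let $\Sigma_j$ be $\Sigma_j^*$ with its first element in this ordering removed. Let $\Sigma_k=\Sigma_k^*\cap\Sigma_{k-1}$.

An element of $\Sigma^*_{j+1}$ that is not first there is not first in $\Sigma_j^*$ either. So these sets are nested, and they form an algorithm with schedule $n^-$. (Here we use the freedom to watch rejected processes.) Given all the paths, the element removed from $\Sigma^*_{k-1}$ is uniform among its $m$ members. Thus $\Sigma_k=\Sigma_k^*$ with conditional probability $1-r/m$, and
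\[
\E\,\Pi(\Sigma_k)=(1-r/m)\,\E\,\Pi(\Sigma_k^*).
\]
By Proposition~\ref{prop:split}, the greedy algorithm with schedule $n^-$ does at least as well. \qed

\subsection{Proof for Theorem~\ref{thm:sharp}}

In both constructions, a position is a \emph{coarse value} that does not depend on $\varepsilon$, plus an \emph{offset} that is proportional to $\varepsilon$ and fixed at time $1$. Each later increment is either an integer or a uniform variable on an interval. We call the latter a \emph{jump}. Almost surely, two processes can share a coarse value only if neither has jumped.

As $\varepsilon\downarrow0$, with probability tending to one all comparisons agree with the lexicographic order, first by coarse value and then by offset. We compute in that order and then take $\varepsilon$ small.

\paragraph{Part (a).}
Let $\xi_2$ and $\xi_k$ have law
\[
\tfrac14\big(\delta_0+\delta_1+\delta_3+\mathrm{Unif}(5,6)\big),
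\]
and let $\xi_j=0$ for $2<j<k$. Consider the following positions at time $1$, chosen distinct modulo $1$. Process $a$ is at $\varepsilon$ and process $b$ is at $-\varepsilon$. There are $n_1-1\ge m$ \emph{leaders} in $(5-\varepsilon,5+\varepsilon)$. Any other processes are near $-20$ and cannot win.

The greedy algorithm keeps the leaders and $a$. The alternative keeps the leaders and $b$, and is greedy afterwards. Call the retained member of $\{a,b\}$ the \emph{probe} and the other the \emph{ghost}. Couple the two runs so that the probe, the ghost and each leader have the same increments in both. Let $p$ and $g$ be the final coarse values of the probe and the ghost.

A probe that does not jump at time $2$ is below every leader and does not become a finalist. The finalists are therefore the same in both runs. The outcomes can differ only if the largest final coarse value is shared and the probe or the ghost attains it. A probe or ghost sharing this value has not jumped, so it is not a finalist. If no leader attains the value, both runs fail. If a leader does, the value is $6$, since leaders end at $5$ or above and the sums of two atoms are $0,1,2,3,4,6$. If moreover $p=g=6$, then $a$ wins and both runs fail.

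Let $E$ be the event that the leader who ends highest has final coarse value $6$ and was among the $m$ highest leaders at time $2$. It depends only on the leaders. The two remaining cases are as follows.
\begin{itemize}
\item On $E\cap\{p=6,\ g<6\}$, the alternative is correct and the greedy algorithm is not.
\item The greedy algorithm can be correct while the alternative fails only on $E\cap\{g=6,\ p<6\}$.
\end{itemize}
These two events have equal probability. Now suppose the two nontrivial steps are $(0,1)$ for the leader ranked $m$-th at time $1$, $(0,0)$ for every other leader, $(\text{jump},0)$ for the probe, and $(3,3)$ for the ghost. This has probability $16^{-(n_1+1)}$ and lies in the second event. But the probe displaces the $m$-th leader from the finalists, so the greedy algorithm fails too. The alternative is therefore better by at least $16^{-(n_1+1)}$ in the lexicographic order, and is strictly better for some fixed $\varepsilon>0$.

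For this $\varepsilon$ there are almost surely no ties. By the continuous mapping theorem, both conditional success probabilities are jointly continuous at this point in the time-$1$ positions and the later increment laws, under weak convergence. Convolve each of these laws with $\mathcal N(0,\sigma^2)$, and give $\xi_1$ the resulting law of $\xi_2$. For small $\sigma$, the strict inequality holds on an open set of time-$1$ positions, which has positive probability. Deviating from the greedy algorithm only on that set proves (a).

\paragraph{Part (b).}
Put $q=1/8$ and $s=1/(48m)$. The first increment assigns a type as follows.
\[
\begin{array}{c|c|c|c}
\text{type}&\text{probability}&\text{coarse value}&\text{offset}\\\hline
\mathsf A&5/12&0&\mathrm{Unif}(\varepsilon,2\varepsilon)\\
\mathsf B&5/12&0&\mathrm{Unif}(-2\varepsilon,-\varepsilon)\\
\mathsf C&1/6&1&\mathrm{Unif}(-\varepsilon,\varepsilon)
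\end{array}
\]
The increment $\xi_2$ is a jump, uniform on $(2,3)$, with probability $q$, and is $0$ otherwise. The increment $\xi_3$ equals $10$ or $11$ with probability $s$ each, and is $0$ otherwise.

Let $L$ be the number of processes of type $\mathsf C$. Let $\mathcal G$ be the event that $m\le L\le3m$ and that types $\mathsf A$ and $\mathsf B$ each occur at least $3m$ times. By Chebyshev's inequality, for $m\ge2$,
\[
\PP(\mathcal G^c)\le\frac{5m/3}{(m+1)^2}+2\cdot\frac{35m/12}{(2m+1)^2}\le\frac{10}{27}+\frac7{15}<\frac67.
\]
On $\mathcal G$, put $K=4m-L\in[m,3m]$. The greedy algorithm keeps every $\mathsf C$ and the top $K$ of type $\mathsf A$. The alternative keeps every $\mathsf C$ and the top $K$ of type $\mathsf B$. It is greedy at later cuts and off $\mathcal G$. From now on, condition on time-$1$ positions in $\mathcal G$.

Since $L\ge m$, a process of type $\mathsf A$ or $\mathsf B$ that does not jump is never a finalist. Without a jump, these types end at coarse value $0$, $10$ or $11$, and type $\mathsf C$ ends at $1$, $11$ or $12$. A process that jumps ends in $(2,4)$ or above $12$.

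Suppose first that the largest final coarse value is not $11$. It is then attained by a single process, or only by type $\mathsf C$, or only by non-jumping processes of types $\mathsf A$ and $\mathsf B$. In the last case both algorithms fail. Exchange the later increments of the top $K$ processes of type $\mathsf A$ with those of the top $K$ of type $\mathsf B$. This preserves the measure and the largest coarse value, and carries the finalists of one algorithm to those of the other. In the first two cases it also carries the winner to the winner. So this part of the sample space contributes equally to the two success probabilities.

If the largest coarse value is $11$, either algorithm can be correct only when the winner has type $\mathsf C$. Number these processes $1,\dots,L$ by decreasing offset. Let $E_i$ be the event that number $i$ wins with coarse value $11$. It is the intersection of independent conditions on the pairs $(\xi_2,\xi_3)$:
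\begin{itemize}
\item number $i$ has $(0,10)$, and numbers $1,\dots,i-1$ have $\xi_3=0$;
\item numbers $i+1,\dots,L$ and all processes of type $\mathsf A$ have $\xi_3=0$ or the pair $(0,10)$;
\item all processes of type $\mathsf B$ have $\xi_3=0$ or one of the pairs $(0,10)$, $(0,11)$.
\end{itemize}
In particular $\PP(E_i)\ge(1-q)s(1-2s)^{N-1}\ge7s/16$, because $2sN=1/2$. Given $E_i$, the processes in the second and third groups jump independently, with respective probabilities
\[
q_1=\frac{q(1-2s)}{1-2s+(1-q)s},\qquad q_2=\frac{q(1-2s)}{1-2s+2(1-q)s}.
\]
Here $q_1\le q$ and $q_1-q_2\ge q(1-q)(1-2s)s\ge s/10$.

Take independent $\mathrm{Bernoulli}(q_1)$ variables $I_2,\dots,I_L$ and, independently, uniform variables $U_1,\dots,U_K$ on $(0,1)$. Put
\[
R_i=i+\sum_{l>i}I_l,\qquad J_1=\#\{l:U_l\le q_1\},\qquad J_2=\#\{l:U_l\le q_2\}.
\]
Given $E_i$, the rank of number $i$ among the retained processes at time $2$ has the law of $R_i+J_1$ under the greedy algorithm, and of $R_i+J_2$ under the alternative. The conditional advantage of the alternative is therefore at least
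\[
\frac{7s}{16}\;\E\,\#\{i:\ m-J_1<R_i\le m-J_2\}.
\]
The sequence $R_i$ has steps $0$ or $1$ and ends at $R_L=L\ge m$. So the count is at least $J_1-J_2$ whenever $R_1+J_1\le m+1$. Writing $J_1-J_2=\sum_l\one\{q_2<U_l\le q_1\}$, we get
\[
\E\big[(J_1-J_2)\one\{R_1+J_1\le m+1\}\big]
=K(q_1-q_2)\,\PP\big(\mathrm{Bin}(4m-2,q_1)\le m-1\big)\ge\frac{ms}{20},
\]
where Markov's inequality bounds the last probability below by $1/2$. The unconditional advantage in the lexicographic order is thus at least
\[
\frac17\cdot\frac{7s}{16}\cdot\frac{ms}{20}=\frac1{737280\,m}>\frac{10^{-6}}m.
\]
Taking $\varepsilon$ small proves (b). The final assertion follows from (b), $\Opt(n)\le1$ and Theorem~\ref{thm:main}. \qed

\subsection{Proof for Theorem~\ref{thm:exact}}

Assume first the log-concavity hypothesis. Let $F_j$ and $H_j$ be the distribution functions of $\xi_j$ and $Z_j$. A process conditioned to end at or below $y$ moves with the kernels
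\[
Q_j^y(x,dz)=\frac{H_j(y-z)}{H_{j-1}(y-x)}\,\PP(x+\xi_j\in dz),
\]
defined when the denominator is positive. The next lemma combines standard facts about the reversed hazard rate order \cite[Section~1.B]{ss} with the convolution property of \cite{bmp}. We include a proof for completeness.

\begin{lemma}\label{lem:kernel}
Let $j\ge2$, $x\le x'$ and $y\le y'$. If both laws are defined, then $Q_j^y(x,\cdot)$ is stochastically dominated by $Q_j^{y'}(x',\cdot)$.
\end{lemma}

\begin{proof}
A log-concave distribution function $F$ satisfies
\begin{equation}\label{eq:ratio}
z\mapsto F(z-d)/F(z)\ \text{ is nondecreasing on }\{F>0\},\quad\text{for every }d\ge0.
\end{equation}
First fix $y$ and $c$, and put $\tau=y-Z_j$. If $F_j(c-x)=0$, then $Q_j^y(x,(-\infty,c])=0$, and the same holds for all larger $x$. Otherwise this probability equals $A(x)/(A(x)+B(x))$, where
\[
A(x)=\E\,\frac{F_j(\min(\tau,c)-x)}{F_j(c-x)},\qquad
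B(x)=\E\Big[\Big(\frac{F_j(\tau-x)}{F_j(c-x)}-1\Big)\one\{\tau>c\}\Big].
\]
By \eqref{eq:ratio}, $A$ is nonincreasing and $B$ is nondecreasing. This proves monotonicity in $x$.

Next, $H_k=\one_{[0,\infty)}$ satisfies \eqref{eq:ratio}. If $H_j$ does, then in the identity
\[
\frac{H_{j-1}(-x-d)}{H_{j-1}(-x)}=\int\frac{H_j(-z-d)}{H_j(-z)}\,Q_j^0(x,dz)
\]
the integrand is nonincreasing in $z$, with the convention $0/0=0$. The left side is then nonincreasing in $x$, so $H_{j-1}$ satisfies \eqref{eq:ratio} too.

Finally, the density of $Q_j^y(x,\cdot)$ with respect to $Q_j^{y'}(x,\cdot)$ is proportional to $H_j(y-z)/H_j(y'-z)$, which is nonincreasing in $z$. Hence
\[
Q_j^y(x,\cdot)\le_{\rm st}Q_j^{y'}(x,\cdot)\le_{\rm st}Q_j^{y'}(x',\cdot).\qedhere
\]
\end{proof}

By padding its sets, we may assume that an algorithm keeps exactly $n_j$ processes at cut $j$. We prove by backward induction that, whatever the history and the earlier choices, greedy play from cut $j$ onward maximizes the conditional probability of being correct. This is clear for $j=k$.

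Let $j<k$ and condition on $\mathcal F_j$. Take two survivors $a,b$ with $d=X_a(t_j)-X_b(t_j)\ge0$, and a set $\Lambda$ of $n_j-1$ other survivors. Compare two rules.
\begin{itemize}
\item Rule $\pi_b$ keeps $\Lambda\cup\{b\}$ and is greedy afterwards.
\item Rule $\pi_a$ keeps $\Lambda\cup\{a\}$ and is greedy afterwards, but reads $X_a-d$ in place of $X_a$.
\end{itemize}
It suffices to show that $\pi_a$ is correct at least as often as $\pi_b$. Indeed, by induction, keeping $\Lambda\cup\{a\}$ and then playing greedily is at least as good as $\pi_a$, and repeated exchanges lead to the top $n_j$ survivors. We split the event of being correct according to the output.

\emph{Outputs containing $a$ or $b$.} Run $\pi_a$ with the future increments of $a$ and $b$ exchanged. The two rules then read the same values and make corresponding decisions. In the run of $\pi_a$, the retained member of $\{a,b\}$ ends higher by $d$, and the rejected member ends lower by $d$. So a correct output of $\pi_b$ containing $b$ yields a correct output of $\pi_a$ containing $a$.

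\emph{A fixed output $I\subseteq\Lambda$ with $|I|=r$.} Condition on the paths in $I$, and put $y=\min_{i\in I}X_i(T)$. Condition further on all processes outside $I$ ending below $y$. This event is necessary for $I$ to be correct, and it is the same for both rules. We may assume it has positive probability.

Call the $n_j-r$ retained processes outside $I$ the \emph{rivals}. As read by the two rules, they start from the same values and move independently. Under $\pi_b$ they all use the kernels $Q^y$. Under $\pi_a$ one of them, $X_a-d$, uses the kernels $Q^{y-d}$ instead.

Run greedy selection among the rivals alone, with capacity $n_l-r$ at each cut $l$ with $j<l<k$. Let $c_l$ be the value of the highest rival rejected at cut $l$. As long as all of $I$ survives, this selection agrees with the actual one. Hence, almost surely, the output is $I$ exactly when
\[
\min_{i\in I}X_i(t_l)>c_l\qquad\text{for all }j<l<k.
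\]
Now couple the two systems of rivals by rank, as in \cite{yang}. At each stage, pair rivals of equal rank, and move each pair by applying their quantile functions to one fresh uniform variable. Each system has its correct law. By Lemma~\ref{lem:kernel}, if every rival under $\pi_a$ is at most its partner under $\pi_b$, this remains true after the move. Sorting and discarding the lowest values preserve the coordinatewise order. Thus every $c_l$ under $\pi_a$ is at most the corresponding $c_l$ under $\pi_b$, and $\pi_a$ outputs $I$ at least as often.

Summing over outputs completes the induction. When $k=2$ there is no cut $l$ with $j<l<k$, so Lemma~\ref{lem:kernel} is not used and the argument holds for all increment laws. \qed

\end{document}
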